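# A root-exponential barrier for linear sequential function approximation with i.i.d. data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far the sequential approximation method of Shin, Wu and Xiu can be accelerated. We consider all schemes that are linear in the data and whose updates depend on no sample location but the current one. They may store any number of vectors. For i.i.d. points from an arbitrary measure, and any compact Hilbert ball of targets, we prove a metric entropy lower bound on the number of samples needed for a given worst-case mean-square error. The bound extends to small buffers of past locations, selected independently of the data. For a ball of analytic functions on $[-1,1]^d$, with $d$ fixed, the result is sharp including the constant: the best error from $k$ noiseless samples is $\exp(-(\beta+o(1))k^{1/(d+1)})$, with $\beta$ explicit. Raising the polynomial degree during the iteration saves an asymptotic factor $d+1$ in samples over the original method, and no scheme in the class saves more. For unbuffered schemes we also find the sharp asymptotic sample count on this ball for noise with a worst-case variance profile.

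**Keywords:** Approximation theory; Randomized Kaczmarz method; Lower bounds; Noisy data

## 1. Introduction

This paper asks how many samples are needed to approximate an unknown function $f$ when they are processed one at a time. In the sequential approximation (SA) method of Shin, Wu and Xiu [13], which builds on [14,17], each sample corrects the current approximation in an $N$-dimensional space and is then discarded. For i.i.d. points from the Christoffel measure, they found an exact formula for the mean-square error. At best it decays like $(1-1/N)^k$, towards a floor set by the noise and the projection error.

For analytic functions of $d$ variables, balancing these terms gives an error $\exp(-ck^{1/(d+1)})$ from $k$ noiseless samples. Weighted least squares gives $\exp(-c(k/\log k)^{1/d})$ with high probability [1]. One may hope to close this gap by a better sampling measure, momentum, preconditioning, or a growing space.

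Several improvements of this kind are known, including optimal step size schedules [5], multilevel methods [4,20], and optimally sampled gradient methods [3]. The lower bounds we know of do not decide how far they can go. Those in [5,7,17] concern particular iterations. Novak's bound [9] holds for all randomized methods, so it cannot separate SA from least squares. The memory lower bounds of [10,12] allow nonlinear algorithms, but they concern Gaussian measurement vectors, which are costly to store, whereas a point of $\mathbb R^d$ is not. The root-exponential barrier of [11] concerns the stability of approximation from equispaced points.

We show that, for linear methods with i.i.d. points, the gap is forced by forgetting the sample locations. No stability assumption is needed. There are three main results.

1. For every compact Hilbert ball and every sampling measure, we prove a non-asymptotic entropy lower bound (Theorem 3.2). It implies that, on any $N$-dimensional space, these methods improve the exponent of $(1-1/N)^k$ by at most a factor $1+O(1/N)$. A second bound accounts for noise (Theorem 3.4).
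2. For a ball of analytic functions in fixed dimension, we determine the optimal number of samples up to a factor $1+o(1)$ (Theorem 4.1).
3. For measures dominated by a multiple of the Chebyshev measure, which include those tested in [13], the power $k^{1/(d+1)}$ cannot be improved even in probability (Theorem 4.2).

The upper bounds combine known devices. The new parts are the lower bounds and the sharp constants they yield.

Section 2 fixes the notation. Section 3 defines the class of methods and states the general bounds, and Section 4 treats analytic functions. Proofs are collected in the appendices.

## 2. Setup

Let $\omega$ be a probability measure on $D$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of the real space $L^2_\omega(D)$, and $|\cdot|$ for the Euclidean norm. Logarithms are natural.

Let $\psi_1,\psi_2,\ldots$ be orthonormal functions, defined at every point. Let $s_1\ge s_2\ge\cdots>0$ be a sequence that is finite or tends to zero. The targets lie in

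$$\mathcal F=\Big\{\sum_i c_i\psi_i:\ \sum_i c_i^2/s_i^2\le1\Big\}.\tag{2.1}$$

The unit ball of any Hilbert space compactly embedded in $L^2_\omega$ has this form. Our lower bounds use only finite sums, and our upper bounds use only sampling measures absolutely continuous with respect to $\omega$. Point values therefore cause no ambiguity.

For a given $N$, put $\Psi=(\psi_1,\ldots,\psi_N)^\top$. Let $\mathcal P_N$ be the orthogonal projection onto $V_N=\operatorname{span}\{\psi_1,\ldots,\psi_N\}$. Then $\|f-\mathcal P_Nf\|\le s_{N+1}$ on $\mathcal F$, where $s_{N+1}=0$ if the sequence has ended.

The data are $f_j=f(x_j)+\xi_j$. The pairs $(x_j,\xi_j)$ are independent, and

$$\mathbb E(\xi_j\mid x_j)=0,\qquad \mathbb E(\xi_j^2\mid x_j)=\sigma^2(x_j),\qquad \|\sigma\|\le\bar\sigma.\tag{2.2}$$

The error of a method with output $p^{(k)}$ is defined by

$$\mathrm{err}^2=\sup\ \mathbb E\|f-p^{(k)}\|^2,$$

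where the supremum is over $f\in\mathcal F$ and all noise satisfying (2.2).

## 3. Sequential approximation methods

### 3.1. General method and its variations

The SA update of [13] is

$$p^{(j)}=p^{(j-1)}+\frac{f_j-p^{(j-1)}(x_j)}{|\Psi(x_j)|^2+\gamma_j}\,\Psi(x_j)^\top\Psi,\qquad \gamma_j\ge0.\tag{3.1}$$

Take $p^{(0)}=0$ and $\gamma_j=\tau|\Psi(x_j)|^2$, and sample from the Christoffel measure $N^{-1}|\Psi|^2d\omega$. Then [13, Theorems 3.7 and 3.9] give

$$\mathbb E\|p^{(k)}-\mathcal P_Nf\|^2=\lambda^k\|\mathcal P_Nf\|^2+\frac{1-\lambda^k}{1+2\tau}\big(\|f-\mathcal P_Nf\|^2+\|\sigma\|^2\big),\qquad \lambda=1-\frac{1+2\tau}{N(1+\tau)^2}.\tag{3.2}$$

More generally, consider a state $y^{(j)}$ in a linear space of any dimension, updated by

$$y^{(j)}=A_j(x_j)\,y^{(j-1)}+f_j\,b_j(x_j),\tag{3.3}$$

with output linear in $y^{(k)}$. Unrolling the recursion shows that the weight of $f_j$ in the output depends on $x_j,\ldots,x_k$, but not on earlier points. We use only this property. We also allow a buffer of past locations and changes of the sampling measure.

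**Definition 3.1.** An *$(m,r)$-scheme* with $k$ samples consists of the following.

- The steps $1,\ldots,k$ are split into at most $r$ consecutive *stages*. The points are independent, and have a common, arbitrary law within each stage.
- Index sets $M_0=\emptyset$ and $M_j\subseteq M_{j-1}\cup\{j\}$ are prescribed, with $|M_j|\le m-1$. At the last step of each stage, $M_j=\emptyset$.
- The output is
$$p^{(k)}=w_0+\sum_{j=1}^kf_jw_j,\tag{3.4}$$
where the $w_j\in L^2_\omega$ are measurable functions of the points. For $j\ge1$, $w_j$ depends only on $(x_i)_{i\in M_{j-1}}$ and $x_j,\ldots,x_k$.

Our lower bounds average over fixed distributions of targets and noise. Hence they also apply when the scheme is drawn at random, independently of the data.

#### 3.1.1. Unbuffered schemes: $m=1$

With i.i.d. points, every recursion (3.3) is a $(1,1)$-scheme. This covers Methods I and II of [13]. It also covers momentum, averaging, prescribed preconditioners, changing spaces, and online kernel gradient methods, with parameters depending on $j$ and $x_j$. The multilevel methods of [4,20] have $m=1$ and one stage per level.

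#### 3.1.2. Buffered schemes: $m>1$

Here an update may use $m$ locations, the current one included. Block updates, sliding windows, and replay with a data-independent replacement rule are of this type.

Full least squares uses $m=k$. Step sizes that depend on the function values, and buffers chosen by inspecting the locations, are outside Definition 3.1.

### 3.2. Error analysis

#### 3.2.1. Notations

For $0<\varepsilon<s_1$, define

$$N(\varepsilon)=\#\{i:s_i>\varepsilon\},\qquad \mathcal H(\varepsilon)=\sum_{s_i>\varepsilon}\log\frac{s_i}{\varepsilon},$$

$$\mathcal K(\varepsilon,\bar\sigma)=2\mathcal H(\varepsilon)+\bar\sigma^2\sum_{s_i>\varepsilon}\big(\varepsilon^{-2}-s_i^{-2}\big).$$

Up to a constant factor in its argument, $\mathcal H$ is the metric entropy of $\mathcal F$, cf. [6]. The proofs do not use this fact.

#### 3.2.2. Lower bound for the general method

**Theorem 3.2.** *Let $q=mr$ and $\bar\sigma\ge0$. Every $(m,r)$-scheme with $k$ samples satisfies*

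$$\mathrm{err}^2\ge\frac n{n+q}\Big(e^{-k}\prod_{i=q+1}^{q+n}s_i^2\Big)^{1/n},\qquad n\ge1.\tag{3.5}$$

*Consequently, $\mathrm{err}\le\varepsilon$ requires*

$$k\ge2\sum_{i>q,\ s_i>\varepsilon}\log\frac{s_i}\varepsilon\;-\;q.\tag{3.6}$$

**Proof.** See Appendix A. □

Roughly, $q$ coefficients may come for free. Beyond these, an exact sample is worth at most half a nat of accuracy once its location has been forgotten.

**Corollary 3.3.** *On the $L^2_\omega$ unit ball of any $N$-dimensional space, every $(m,r)$-scheme with $q=mr<N$ satisfies*

$$\mathrm{err}^2\ge\Big(1-\frac qN\Big)\exp\Big(-\frac k{N-q}\Big).$$

**Proof.** Take $s_1=\cdots=s_N=1$ and $n=N-q$ in (3.5). □

Without noise, (3.2) with $\tau=0$ gives $\mathrm{err}^2=(1-1/N)^k$ on this ball. When $q=o(N)$, its exponent is therefore asymptotically optimal for each individual space.

#### 3.2.3. Lower bound with noise for $m=1$

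For unbuffered schemes, the cost of the noise is added to the entropy cost.

**Theorem 3.4.** *Let $\bar\sigma>0$ and $0<\varepsilon<s_1$. If a $(1,r)$-scheme with $k$ samples has $\mathrm{err}\le\varepsilon$, then*

$$\sqrt k\ge\sqrt{\mathcal K(\varepsilon,\bar\sigma)}-\sqrt{r\log(1+s_1^2/\bar\sigma^2)}.$$

**Proof.** See Appendix B. □

#### 3.2.4. Upper bound for SA with growing spaces

The next bound combines the one-step estimate behind [13, Theorem F.1], the step sizes of [5], and the multilevel idea of [4,20].

**Theorem 3.5.** *Let $0<\eta<1$, $0<\varepsilon<s_1$ and $\varepsilon'=\varepsilon\sqrt{\eta/2}$. The update (3.1), with suitable growing spaces, their Christoffel measures, and suitable $\gamma_j$, attains $\mathrm{err}\le\varepsilon$ with*

$$k\le1+\frac{1+\eta}{1-\eta}\Big(2\mathcal H(\varepsilon')+N(\varepsilon')\frac{\bar\sigma^2}{\varepsilon^2}\Big).$$

*It is a $(1,r)$-scheme with $r\le2+\log N(\varepsilon')/\log(1+\eta)$.*

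**Proof.** See Appendix C. □

## 4. Example: analytic functions

### 4.1. Setup

As in the examples of [13], let $D=[-1,1]^d$, let $\omega$ be uniform, and let $\psi_\nu$ be the normalized Legendre polynomials. Write $|\nu|_1$ for the total degree and $\Pi_n^d$ for the polynomials of total degree at most $n$. For $\rho>1$ we take $\mathcal F$ to be

$$\mathcal A_\rho=\Big\{\sum_\nu c_\nu\psi_\nu:\ \sum_\nu\rho^{2|\nu|_1}c_\nu^2\le1\Big\}.$$

Every real function analytic near $D$ is a multiple of an element of some $\mathcal A_\rho$. This includes three of the four test functions in [13]. Throughout this section $d$ and $\rho$ are fixed, and

$$L=\log\frac1\varepsilon,\qquad N_\varepsilon=\frac1{d!}\Big(\frac L{\log\rho}\Big)^d.$$

### 4.2. Errors in mean square

Let $k_{m,r}(\varepsilon,\bar\sigma)$ be the smallest number of samples with which some $(m,r)$-scheme attains $\mathrm{err}\le\varepsilon$ on $\mathcal A_\rho$.

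**Theorem 4.1.** *Let $\varepsilon\to0$, and let $m$ and $r$ vary subject to $mr=o(N_\varepsilon)$. Then*

$$k_{m,r}(\varepsilon,\bar\sigma)=(1+o(1))\,N_\varepsilon\Big(\frac{2L}{d+1}+\frac{\bar\sigma^2}{\varepsilon^2}\Big).\tag{4.1}$$

*This holds uniformly in $\bar\sigma\ge0$ when $m=1$, and uniformly in $0\le\bar\sigma\le\varepsilon$ for general $m$.*

*The bound is attained by (3.1) with growing degree and i.i.d. points from a single measure. That measure depends on $\varepsilon$ and tends to the product Chebyshev measure in total variation.*

**Proof.** See Appendix D. □

#### 4.2.1. Noiseless data

Inverting (4.1) shows that the smallest error of a $(1,1)$-scheme with $k$ noiseless samples is

$$\exp\big(-(\beta+o(1))\,k^{1/(d+1)}\big),\qquad \beta=\Big(\frac{(d+1)!\,(\log\rho)^d}2\Big)^{1/(d+1)}.$$

For $d=1$ this is $\exp(-(1+o(1))\sqrt{k\log\rho})$. No such scheme converges geometrically on $\mathcal A_\rho$, whatever the sampling measure.

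Now consider the method (3.2) on a fixed space $\Pi_n^d$ of dimension $N$. It needs $\rho^{-n-1}\le\varepsilon$, and the target $f=1$ forces $(1-1/N)^k\le\varepsilon^2$. Conversely, $\tau=0$ gives $\mathrm{err}^2\le(1-1/N)^k+2\rho^{-2n-2}$. With the best $n$ and $\tau$, it therefore uses $(2+o(1))N_\varepsilon L$ samples. Within the class of Theorem 4.1, the best possible asymptotic saving is thus exactly a factor $d+1$.

The condition $mr=o(N_\varepsilon)$ cannot be relaxed to $mr=O(N_\varepsilon)$. Interpolation on a tensor Chebyshev grid reaches accuracy $\varepsilon$ with $k=O(N_\varepsilon)$ points, and it is a $(1,k)$-scheme with Dirac sampling measures.

#### 4.2.2. Noisy data

With constant $\tau$, formula (3.2) requires a sample count of order $N_\varepsilon L\max(1,\bar\sigma^2/\varepsilon^2)$. The optimal count (4.1) replaces this product by a sum. Its entropy term dominates when $\bar\sigma\ll\varepsilon\sqrt L$. When the two terms are comparable, an unbuffered scheme must pay both in full.

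### 4.3. Errors in probability

A mean-square lower bound could be caused by rare sample sequences. The next result excludes this explanation for the power $k^{1/(d+1)}$. Let $\mu_{\rm Ch}$ be the product Chebyshev probability measure.

**Theorem 4.2.** *For each $A\ge1$ there is $\kappa=\kappa(d,\rho,A)$ with the following property. Take any $(1,r)$-scheme with $k\ge1$ noiseless samples, where $r$ is arbitrary and each sampling measure is at most $A\mu_{\rm Ch}$. Then some polynomial $f\in\mathcal A_\rho$, not depending on the sampled points, satisfies*

$$\mathbb P\Big(\|f-p^{(k)}\|\le\exp\big(-\kappa k^{1/(d+1)}\big)\Big)\le\exp\big(-k^{1/(d+1)}\big).$$

**Proof.** See Appendix E. □

By Bernstein's inequality for Legendre polynomials [18, Theorem 7.3.3], all sampling measures tested in [13] satisfy the hypothesis with $A=3^d$.

## 5. Conclusion

For linear methods with i.i.d. points, forgetting the sample locations imposes an entropy lower bound on the number of samples. The bound holds for every sampling measure and any number of stored vectors. It shows that the rate in [13] is asymptotically optimal in this class on each space. On $\mathcal A_\rho$, the same update becomes asymptotically optimal once the degree and the parameters are scheduled.

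Our sharp noise term is for $m=1$ and the worst variance profile in (2.2). We have not determined the best constant in Theorem 4.2, or the best constant for a prescribed measure such as the uniform one.

## Appendix A. Proof of Theorem 3.2

### A.1. Preliminary

Enlarging the sets $M_j$, one after another, only relaxes the condition on the weights. We may therefore assume that the buffer is kept full: after the $j$-th step of a stage, other than its last, it has $\min(j,m-1)$ elements.

Fix $N$ with $s_N>0$, and fix $\delta>0$. Let $u_j=\Psi(x_j)/|\Psi(x_j)|$, or a fixed unit vector if $\Psi(x_j)=0$. For $C\succ0$ and a matrix $U$ with $N$ rows, put

$$\Gamma(C,U)=(C^{-1}+\delta^{-1}UU^\top)^{-1}.$$

Define

$$C_0=\operatorname{diag}(s_1^2,\ldots,s_N^2),\qquad B_j=\Gamma(C_{j-1},u_j),\qquad C_j=\mathbb E\big(B_j\mid x_i,\ i\in M_j\big).\tag{A.1}$$

All these matrices lie between $(s_N^{-2}+k/\delta)^{-1}I$ and $s_1^2I$. At the end of a stage, $C_j$ is deterministic.

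Recursions of this modified Riccati type are familiar in Kalman filtering with random observations and restricted gains [15,16]. The next lemma adapts that idea.

**Lemma A.1.** *If $\delta=\bar\sigma^2>0$, then $N\,\mathrm{err}^2\ge\operatorname{tr}C_k$. For every $\bar\sigma\ge0$, we have $N\,\mathrm{err}^2\ge\inf_{\delta>0}\operatorname{tr}C_k$.*

**Proof.** With independent random signs, take

$$f=N^{-1/2}\sum_{i\le N}\pm s_i\psi_i,\qquad \xi_j=\pm\bar\sigma N^{-1/2}|\Psi(x_j)|.$$

These satisfy (2.1) and (2.2). Fix $l\le N$, let $e_l$ be the $l$-th coordinate vector, and put

$$a_j=|\Psi(x_j)|\,(w_j,\psi_l),\qquad z_j=e_l-\sum_{i>j}a_iu_i.$$

Averaging over the signs in (3.4) gives

$$N\,\mathbb E(f-p^{(k)},\psi_l)^2\ge\mathbb E\Big(z_0^\top C_0z_0+\bar\sigma^2\sum_ja_j^2\Big).\tag{A.2}$$

We have $z_{j-1}=z_j-a_ju_j$. Minimizing over the scalar $a_j$ and using the Sherman–Morrison formula, we get

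$$z_{j-1}^\top C_{j-1}z_{j-1}+\delta a_j^2\ge z_j^\top B_jz_j.\tag{A.3}$$

By Definition 3.1, $z_j$ depends only on the points with indices in $M_j\cup\{j+1,\ldots,k\}$. The conditional expectation of $B_j$ given those points is $C_j$. Hence

$$\mathbb E\,z_j^\top B_jz_j=\mathbb E\,z_j^\top C_jz_j.\tag{A.4}$$

The integrands are nonnegative, so no integrability of the weights is needed. If $\delta=\bar\sigma^2$, iterating (A.3) and (A.4) bounds the right side of (A.2) below by $e_l^\top C_ke_l$. Summing over $l$ proves the first claim.

As $\delta\downarrow0$, the matrices $B_j$ and $C_j$ decrease, by induction on $j$. Their limits satisfy (A.3) pointwise with $\delta=0$. By bounded convergence they also satisfy the last relation of (A.1), and hence (A.4). Dropping the noise term in (A.2) and repeating the argument proves the second claim. □

The next lemma compares forgetting some locations with drawing them afresh. Determinant arguments also appear in mean-square stabilization over random channels, cf. [2].

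**Lemma A.2.** *Let $B\succ0$ and $U\in\mathbb R^{N\times l}$ be random, possibly dependent, with $B$, $B^{-1}$ and $U$ bounded. If $\operatorname{tr}(U^\top BU)\le\delta l$, then*

$$\mathbb E\log\det\Gamma(\mathbb EB,U)\ge\mathbb E\log\det B-l.$$

**Proof.** Let $G=(\mathbb EB)^{-1}+\delta^{-1}UU^\top$. The eigenvalues of $GB$ are positive, so

$$\log\det(GB)\le\operatorname{tr}(GB)-N\le\operatorname{tr}\big((\mathbb EB)^{-1}B\big)-N+l.$$

The expectation of the right side is $l$. □

### A.2. Proof of Theorem 3.2

We may assume $s_{n+q}>0$. Set $N=n+q$. First note that

$$u_i^\top B_ju_i\le\delta,\qquad i\in M_{j-1}\cup\{j\}.\tag{A.5}$$

For $i=j$ this follows from the definition of $\Gamma$. While $i$ stays in the buffer, the inequality is preserved by the conditional expectations in (A.1) and by $B_{j+1}\preceq C_j$.

*One stage.* Relabel the steps of a stage as $1,\ldots,h$, with deterministic matrices $C_0$ and $C_h$ at its two ends. Let $m'=\min(m,h)$ and $U=(u_1,\ldots,u_{m'})$. Nothing is dropped before step $m'$, so $B_{m'}=\Gamma(C_0,U)$.

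For $m'\le j<h$, exactly one index $i$ is dropped at step $j$. Given the points indexed by $M_j$, the matrix $C_j$ is fixed, and $u_i$ and $u_{j+1}$ have the same law. Applying Lemma A.2 conditionally, with (A.5), gives

$$\mathbb E\log\det B_{j+1}=\mathbb E\log\det\Gamma(C_j,u_i)\ge\mathbb E\log\det B_j-1.$$

At step $h$, all $m'$ remaining indices are dropped. Their vectors have the same joint law as the columns of $U$, so Lemma A.2 gives

$$\mathbb E\log\det\Gamma(C_h,U)\ge\mathbb E\log\det B_h-m'\ge\mathbb E\log\det\Gamma(C_0,U)-h.$$

Some realization of $U$ therefore satisfies

$$\det(C_h^{-1}+\delta^{-1}UU^\top)\le e^h\det(C_0^{-1}+\delta^{-1}UU^\top).\tag{A.6}$$

Write $\det_W$ for the determinant of a quadratic form restricted to a subspace $W$, in an orthonormal basis. If $G\succeq G'\succ0$, then

$$\frac{\det_WG}{\det_WG'}\le\frac{\det G}{\det G'}.$$

Indeed, the eigenvalues of the pencil $(G,G')$ are at least one. By the Courant–Fischer theorem, restriction cannot increase the $i$-th largest of them.

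Since $C_h\preceq C_0$, this applies to (A.6). The term $UU^\top$ vanishes on $\ker U^\top$, and so

$$\det\nolimits_WC_h^{-1}\le e^h\det\nolimits_WC_0^{-1}\qquad\text{for every }W\subseteq\ker U^\top.\tag{A.7}$$

*All stages.* Return to the original labels. Each stage supplies a kernel of codimension at most $m$. Their intersection contains a subspace $W$ of dimension $N-q=n$. Multiplying (A.7) over the stages and using Cauchy interlacing, we obtain

$$\prod_{i=1}^n\lambda_i(C_k)^{-1}\le\det\nolimits_WC_k^{-1}\le e^k\det\nolimits_WC_0^{-1}\le e^k\prod_{i=q+1}^{q+n}s_i^{-2},$$

where the eigenvalues $\lambda_i(C_k)$ are in decreasing order. By the arithmetic–geometric mean inequality,

$$\operatorname{tr}C_k\ge n\Big(e^{-k}\prod_{i=q+1}^{q+n}s_i^2\Big)^{1/n}.$$

This holds for every $\delta>0$, so Lemma A.1 gives (3.5).

If $N(\varepsilon)\le q$, then (3.6) is trivial. Otherwise take $n=N(\varepsilon)-q$ in (3.5) and use $n\log(1+q/n)\le q$. □

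## Appendix B. Proof of Theorem 3.4

Use (A.1) with $N=N(\varepsilon)$ and $\delta=\bar\sigma^2$. Since $m=1$, every $C_j$ is deterministic. Define

$$\Phi(C)=-\log\det C+\delta\operatorname{tr}C^{-1}.$$

Lemma A.1 gives $\operatorname{tr}C_k\le N\varepsilon^2$. The function $t\mapsto-\log t+\delta/t$ is convex and decreasing, so

$$\Phi(C_k)-\Phi(C_0)\ge\mathcal K(\varepsilon,\bar\sigma).\tag{B.1}$$

Consider one step. Write $C=C_{j-1}$, $C'=C_j$ and $u=u_j$, and put

$$v=\frac{C^{1/2}u}{\sqrt{u^\top Cu+\delta}},\qquad S=\mathbb E\,vv^\top,\qquad a=\operatorname{tr}S<1,\qquad b=\lambda_{\max}(S)\le a.$$

Then $C'=C^{1/2}(I-S)C^{1/2}$. Since $|u|=1$, we also have $\delta\operatorname{tr}(C^{-1}S)=1-a$.

Let $F(C)=\mathbb E\log(u^\top Cu+\delta)$, a regularized form of a functional associated with Tyler's scatter estimator [19]. Put $\Delta_j=F(C)-F(C')$. By Jensen's inequality,

$$\Delta_j=-\mathbb E\log(1-v^\top Sv)\ge-\log(1-\operatorname{tr}S^2).$$

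In particular $\Delta_j\ge b^2$. Since $\det(I-S^2)\ge1-\operatorname{tr}S^2$, we also have $\Delta_j\ge-\log\det(I-S^2)$. The two parts of $\Phi$ therefore increase by

$$-\log\det(I-S)=\log\det(I+S)-\log\det(I-S^2)\le a+\Delta_j$$

and

$$\delta\operatorname{tr}\big(C^{-1}S(I-S)^{-1}\big)\le\frac{1-a}{1-b}\le1-a+b.$$

Adding these gives $\Phi(C')-\Phi(C)\le1+\Delta_j+\sqrt{\Delta_j}$.

Within a stage the function $F$ is fixed, and its values along the recursion lie in $[\log\delta,\log(s_1^2+\delta)]$. Hence $\Delta:=\sum_j\Delta_j\le r\log(1+s_1^2/\delta)$. By (B.1) and the Cauchy–Schwarz inequality,

$$\mathcal K(\varepsilon,\bar\sigma)\le k+\Delta+\sqrt{k\Delta}\le(\sqrt k+\sqrt\Delta)^2.\qquad\square$$

## Appendix C. Proof of Theorem 3.5

**Lemma C.1.** *Let $0<\eta<1$. For each $t\in(\varepsilon^2,s_1^2]$, let a dimension $N_t\ge1$, a number $N_t^*$, and a probability density $\varrho_t$ with respect to $\omega$ be given. Suppose that $N_t$ and $N_t^*$ are bounded and nonincreasing in $t$, and that*

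$$s_{N_t+1}^2\le\frac{\eta t}2,\qquad \sum_{i\le N_t}\psi_i^2\le N_t^*\varrho_t.$$

*Then (3.1), run with these spaces and densities, attains $\mathrm{err}\le\varepsilon$ with*

$$k\le1+\frac1{1-\eta}\int_{\varepsilon^2}^{s_1^2}N_t^*\Big(1+\frac{\bar\sigma^2}t\Big)\frac{dt}t.\tag{C.1}$$

**Proof.** Suppose that the current approximation $p$ lies in $V_{N_t}$, and that $g=f-p$ satisfies $\mathbb E\|g\|^2\le t$. Apply (3.1) on $V_{N_t}$, with a point drawn from $\varrho_t\,d\omega$ and

$$\gamma(x)=\frac{N_t^*\varrho_t(x)}\alpha-|\Psi(x)|^2\ge0,\qquad \alpha=\frac t{t+\bar\sigma^2}.$$

Conditionally on $p$, the new approximation $p^+$ satisfies

$$\begin{aligned}
\mathbb E(\|f-p^+\|^2\mid p)&=\|g\|^2-\frac{2\alpha}{N_t^*}\|\mathcal P_{N_t}g\|^2+\frac{\alpha^2}{(N_t^*)^2}\int_{\varrho_t>0}(g^2+\sigma^2)\frac{|\Psi|^2}{\varrho_t}\,d\omega\\
&\le\Big(1-\frac{\alpha(2-\alpha)}{N_t^*}\Big)\|g\|^2+\frac{\alpha\eta t+\alpha^2\bar\sigma^2}{N_t^*}.
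\end{aligned}$$

Here we used $\|g-\mathcal P_{N_t}g\|^2=\|f-\mathcal P_{N_t}f\|^2\le\eta t/2$. The coefficient of $\|g\|^2$ is nonnegative, because $N_t^*\ge N_t\ge1$. Therefore

$$\mathbb E\|f-p^+\|^2\le t\Big(1-\frac{(1-\eta)\alpha}{N_t^*}\Big)\le t^+:=t\exp\Big(-\frac{(1-\eta)\alpha}{N_t^*}\Big).$$

Start from $p^{(0)}=0$ and $t=s_1^2$, replace $t$ by $t^+$ after each step, and stop once $t\le\varepsilon^2$. By monotonicity, each step except the last satisfies

$$1-\eta=N_t^*\Big(1+\frac{\bar\sigma^2}t\Big)\log\frac t{t^+}\le\int_{t^+}^tN_y^*\Big(1+\frac{\bar\sigma^2}y\Big)\frac{dy}y.$$

Summing over these steps gives (C.1). □

To prove Theorem 3.5, round $N(\sqrt{\eta t/2})$ up to the nearest integer of the form $\lfloor(1+\eta)^l\rfloor$, $l\ge0$, and cap the result at $N(\varepsilon')$. Take this number as $N_t=N_t^*$, and let $\varrho_t$ be its Christoffel density.

Rounding costs at most a factor $1+\eta$, and at most $2+\log N(\varepsilon')/\log(1+\eta)$ dimensions occur. The theorem now follows from (C.1), since

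$$\int_{\varepsilon^2}^\infty N\big(\sqrt{\eta t/2}\big)\frac{dt}t=2\mathcal H(\varepsilon'),\qquad \int_{\varepsilon^2}^\infty\frac{dt}{t^2}=\varepsilon^{-2}.\qquad\square$$

## Appendix D. Proof of Theorem 4.1

*Lower bound.* Counting multi-indices gives $N(e^{-y})\sim(y/\log\rho)^d/d!$ as $y\to\infty$. Hence

$$\mathcal H(\varepsilon)=\int_0^LN(e^{-y})\,dy\sim\frac{N_\varepsilon L}{d+1}.$$

For every fixed $a\ge1$ we have $N(a\varepsilon)\sim N_\varepsilon$, and so $\sum_{s_i>\varepsilon}(1-\varepsilon^2/s_i^2)\sim N_\varepsilon$. Thus $\mathcal K(\varepsilon,\bar\sigma)$ is asymptotic to the right side of (4.1), uniformly in $\bar\sigma$.

If $\bar\sigma\le\varepsilon$, the noise term in (4.1) is negligible, and (3.6) gives $k\ge2\mathcal H(\varepsilon)-mr(2L+1)$. If $\bar\sigma>\varepsilon$ and $m=1$, apply Theorem 3.4 with $r\log(1+\bar\sigma^{-2})\le r(2L+1)$. Since $mr(2L+1)=o(N_\varepsilon L)$, the lower bound follows in both cases.

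*A single sampling measure.* Let $\chi_n$ be the Christoffel density of $\Pi_n^d$, and let $\chi=d\mu_{\rm Ch}/d\omega$. The convergence of $\chi_n$ to $\chi$ is classical and underlies the equilibrium sampling of [8]. We recall the argument.

For fixed $0<\theta<\pi$, Laplace's formula [18, Theorem 8.21.2] gives, for the univariate polynomial of degree $j$,

$$\psi_j^2(\cos\theta)=\frac2{\pi\sin\theta}\big(1+\sin((2j+1)\theta)\big)+o(1).$$

These numbers are bounded in $j$, and their Cesàro means tend to $2/(\pi\sin\theta)$. Summing over $|\nu|_1\le n$ one coordinate at a time gives $\chi_n\to\chi$ at every interior point. By Scheffé's lemma, the convergence also holds in $L^1_\omega$.

Fix an integer $J\ge2$ and put $\eta=1/J$. For $l=1,\ldots,J$, let

$$n_l=\Big\lceil\frac{(l+1)L}{J\log\rho}\Big\rceil,\qquad R_l=\dim\Pi_{n_l}^d\sim\Big(\frac{l+1}J\Big)^dN_\varepsilon.$$

Define

$$Z=\int\max_l\chi_{n_l}\,d\omega,\qquad \varrho=Z^{-1}\max_l\chi_{n_l}.$$

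As $\varepsilon\to0$, we have $Z\to1$ and $\varrho\to\chi$ in $L^1_\omega$.

*Upper bound.* For $\varepsilon^{2l/J}<t\le\varepsilon^{2(l-1)/J}$, take $N_t=R_l$, $N_t^*=ZR_l$ and $\varrho_t=\varrho$. For small $\varepsilon$,

$$s_{N_t+1}^2\le\varepsilon^{2(l+1)/J}\le\eta t/2.$$

Lemma C.1 then gives a $(1,1)$-scheme with

$$k\le1+\frac Z{1-1/J}\Big(\frac{2L}J\sum_{l=1}^JR_l+R_J\frac{\bar\sigma^2}{\varepsilon^2}\Big).$$

As $J\to\infty$, the sum $J^{-1}\sum_l((l+1)/J)^d$ tends to $1/(d+1)$, and $((J+1)/J)^d$ tends to one. Letting $J$ grow sufficiently slowly as $\varepsilon\to0$ proves the upper bound, uniformly in $\bar\sigma$. It also preserves the convergence of $\varrho$. □

## Appendix E. Proof of Theorem 4.2

Let $n=2\lceil k^{1/(d+1)}\rceil$ and $N=(4n+1)^d$. The positive constants $\kappa_1,\kappa_2,\ldots$ depend only on $d$, $\rho$ and $A$. For $\theta\in[0,\pi]$ put

$$T(\theta)=(\cos j\theta)_{|j|\le2n},\qquad \hat T=T/|T|.$$

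For $x=(\cos\theta_1,\ldots,\cos\theta_d)$ put

$$\mathbf T(x)=T(\theta_1)\otimes\cdots\otimes T(\theta_d)\in\mathbb R^N,\qquad u=\mathbf T/|\mathbf T|.$$

Summing the inequality $\cos^2j\theta+\cos^22j\theta\ge7/16$ over $1\le j\le n/2$ gives

$$\sum_{|j|\le n}\cos^2j\theta\ge n/5.\tag{E.1}$$

*Step 1: separation.* We claim that, for either sign,

$$|\hat T(\theta)\pm\hat T(\theta')|\ge\kappa_1\min(1,n|\theta-\theta'|)^2.\tag{E.2}$$

For $0\le l\le n$, define $(Q_ly)_j=(y_{j+l}+y_{j-l})/2$ for $|j|\le n$. Each $Q_l$ has norm at most one, and $Q_l\hat T(\theta)=\cos(l\theta)Q_0\hat T(\theta)$. By (E.1), $|Q_0\hat T|\ge1/5$. Applying $Q_l-\cos(l\theta')Q_0$ to $\hat T(\theta)\pm\hat T(\theta')$ therefore gives

$$|\hat T(\theta)\pm\hat T(\theta')|\ge\frac1{10}|\cos l\theta-\cos l\theta'|=\frac15\Big|\sin\frac{la}2\,\sin\frac{lb}2\Big|,$$

where $a=\theta-\theta'$ and $b=\theta+\theta'$.

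Write $[y]$ for the distance from $y$ to $2\pi\mathbb Z$, and let $\zeta=\min(1,n|a|)/2$. Both $[a]$ and $[b]$ are at least $|a|$. The largest $l_1\le n/2$ with $l_1[a]\le\pi$ satisfies $[l_1a]\ge\zeta$. Likewise, some $l_2\le n/2$ satisfies $[l_2b]\ge\zeta$. By the triangle inequality, some $l\in\{l_1,l_2,l_1+l_2\}$ has both $[la]\ge\zeta/2$ and $[lb]\ge\zeta/2$. Since $|\sin(y/2)|\ge[y]/\pi$, this proves (E.2).

*Step 2: one sample.* Let $v$ be a unit vector, let $x$ have law at most $A\mu_{\rm Ch}$, and put $X=(v^\top u(x))^2$. The matrix $\int\mathbf T\mathbf T^\top d\mu_{\rm Ch}$ is an orthogonal projection, so (E.1) gives

$$\mathbb EX\le A(5/n)^d.$$

Suppose that $X\ge1-t$ at two points $x$ and $x'$, where $t\le1/2$. Then $|u(x)^\top u(x')|\ge1-2t$, and the same bound holds for each of the $d$ tensor factors. For each $i$, one choice of sign thus gives $|\hat T(\theta_i)\pm\hat T(\theta_i')|\le2\sqrt t$.

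By (E.2), there is an absolute $t_0>0$ such that $|\theta_i-\theta_i'|\le\kappa_2t^{1/4}/n$ whenever $t\le t_0$. The angles are uniform under $\mu_{\rm Ch}$, so

$$\mathbb P(X\ge1-t)\le\kappa_3t^{1/4}n^{-d},\qquad 0<t\le t_0.$$

On $\{X\le1-t_0\}$ we have $(1-X)^{-1/8}\le1+\kappa_4X$. On the complement we sum the last estimate over dyadic values of $t$. Together these give

$$\mathbb E(1-X)^{-1/8}\le1+\kappa_5n^{-d}.\tag{E.3}$$

*Step 3: all samples.* Consider the targets $f_c=c^\top\mathbf T$, and put

$$z_j=\int\mathbf T\,d\omega-\sum_{i>j}(w_i,1)\,\mathbf T(x_i).$$

Then

$$(f_c-p^{(k)},1)=c^\top z_0-(w_0,1).$$

One entry of $\mathbf T$ is identically one, so $|z_k|\ge1$. Since $m=1$, the vector $z_j$ depends only on $x_{j+1},\ldots,x_k$. Moreover, $z_{j-1}-z_j$ is parallel to $u(x_j)$, and so

$$|z_{j-1}|^2\ge|z_j|^2-(z_j^\top u(x_j))^2.$$

Apply (E.3) conditionally on $x_{j+1},\ldots,x_k$, with $v=z_j/|z_j|$, for $j=k,\ldots,1$. This shows that every $z_j$ is almost surely nonzero. As $k\le n^{d+1}$, it also gives

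$$\mathbb E|z_0|^{-1/4}\le(1+\kappa_5n^{-d})^k\le e^{\kappa_5n}.$$

Now let $c$ be uniform on $[-h,h]^N$, independently of the points, with $h=\rho^{-2nd}/N$. The polynomial $f_c$ has total degree at most $2nd$ and is bounded by $Nh$. It therefore lies in $\mathcal A_\rho$.

Some entry of $z_0$ has modulus at least $|z_0|/\sqrt N$. Integrating first over the corresponding entry of $c$, we obtain for every $\varepsilon>0$

$$\mathbb P\big(\|f_c-p^{(k)}\|\le\varepsilon\big)\le\mathbb E\min\Big(1,\frac{\varepsilon\sqrt N}{h|z_0|}\Big)\le\mathbb E\Big(\frac{\varepsilon\sqrt N}{h|z_0|}\Big)^{1/4}\le\varepsilon^{1/4}e^{\kappa_6n}.$$

Take $\varepsilon=\exp(-\kappa k^{1/(d+1)})$ with $\kappa=4+16\kappa_6$. Since $n\le4k^{1/(d+1)}$, the right side is at most $\exp(-k^{1/(d+1)})$. By Fubini's theorem, the same bound holds for some fixed $c$. □

## References

[1] A. Cohen, G. Migliorati, Optimal weighted least-squares methods, SMAI J. Comput. Math. 3 (2017) 181–203.

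[2] N. Elia, Remote stabilization over fading channels, Syst. Control Lett. 54 (2005) 237–249.

[3] R. Gruhlke, A. Nouy, P. Trunschke, Optimal sampling for stochastic and natural gradient descent, arXiv:2402.03113.

[4] D. Krieg, Optimal Monte Carlo methods for $L^2$-approximation, Constr. Approx. 49 (2019) 385–403.

[5] N.F. Marshall, O. Mickelin, An optimal scheduled learning rate for a randomized Kaczmarz algorithm, arXiv:2202.12224.

[6] B.S. Mityagin, Approximate dimension and bases in nuclear spaces, Russ. Math. Surv. 16 (4) (1961) 59–127.

[7] D. Morwani, A. Meterez, P. Nair, S. Kakade, Compute efficiency and serial runtime tradeoffs for stochastic momentum methods, arXiv:2606.19179.

[8] A. Narayan, J.D. Jakeman, T. Zhou, A Christoffel function weighted least squares algorithm for collocation approximations, Math. Comput. 86 (2017) 1913–1947.

[9] E. Novak, Optimal linear randomized methods for linear operators in Hilbert spaces, J. Complex. 8 (1992) 22–36.

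[10] OpenAI, Memory and precision in noiseless Gaussian regression, preprint, 2026, github.com/openai/math.

[11] R.B. Platte, L.N. Trefethen, A.B.J. Kuijlaars, Impossibility of fast stable approximation of analytic functions from equispaced samples, SIAM Rev. 53 (2011) 308–318.

[12] V. Sharan, A. Sidford, G. Valiant, Memory-sample tradeoffs for linear regression with small error, in: Proc. 51st ACM Symposium on Theory of Computing, 2019, pp. 890–901.

[13] Y. Shin, K. Wu, D. Xiu, Sequential function approximation with noisy data, J. Comput. Phys. 371 (2018) 363–381.

[14] Y. Shin, D. Xiu, A randomized algorithm for multivariate function approximation, SIAM J. Sci. Comput. 39 (2017) A983–A1002.

[15] B. Sinopoli, L. Schenato, M. Franceschetti, K. Poolla, M.I. Jordan, S.S. Sastry, Kalman filtering with intermittent observations, IEEE Trans. Autom. Control 49 (2004) 1453–1464.

[16] S.C. Smith, P. Seiler, Estimation with lossy measurements: jump estimators for jump systems, IEEE Trans. Autom. Control 48 (2003) 2163–2171.

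[17] T. Strohmer, R. Vershynin, A randomized Kaczmarz algorithm with exponential convergence, J. Fourier Anal. Appl. 15 (2009) 262–278.

[18] G. Szegő, Orthogonal Polynomials, 4th ed., American Mathematical Society, 1975.

[19] D.E. Tyler, A distribution-free M-estimator of multivariate scatter, Ann. Stat. 15 (1987) 234–251.

[20] G.W. Wasilkowski, H. Woźniakowski, The power of standard information for multivariate approximation in the randomized setting, Math. Comput. 76 (2007) 965–988.
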